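# AN ELEMENTARY DERIVATION OF THE ASYMPTOTIC INTEGRATED MEAN SQUARE ERROR OF LEAST SQUARES SPLINES

Claude

*Autonomous unpublished manuscript*

Let a response function $g\in C^d[0,1]$ be fitted by least squares with a spline of order $d$ having $k$ knots. Suppose that the knots are quantiles of a density, that the distribution function of the design is within $o(k^{-1})$ of a limit, and that the knot density, the limiting design density and the integrating density are continuous and positive. Agarwal and Studden (1980) found the leading terms of the integrated variance and the integrated squared bias in this setting. We give a short proof of their theorem under the same hypotheses. The variance is found by counting dimensions, and the bias by two inductions on the order of the spline. Their result for the bias minimizing estimator follows, and the bias formula is shown to hold also when $g^{(d-1)}$ is absolutely continuous and $g^{(d)}\in L_2$.

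*AMS subject classifications.* Primary 62G08, 62K05; secondary 41A15.

*Key words and phrases:* Regression spline, least squares estimator, bias minimizing estimator, leverage, Bernoulli polynomial.

## 1. Introduction

Consider a response $g(x)$, $0\le x\le 1$, observed with additive errors which are uncorrelated and have mean zero and variance $\sigma^2$. Of the $n$ observations, $n\mu_j$ are made at $x_j$, $j=1,\dots,r$. Their average $\bar y_j$ then satisfies

$$E\bar y_j=g(x_j),\qquad \operatorname{Var}\bar y_j=\sigma^2/(n\mu_j). \tag{1.1}$$

The design $\mu^{(n)}$ is the probability measure with mass $\mu_j$ at $x_j$. An estimate $\hat g$ is judged by its integrated mean square error

$$\mathrm{IMSE}=V+B=\int \operatorname{Var}\hat g(x)\,d\lambda(x)+\int\big(g(x)-E\hat g(x)\big)^2\,d\lambda(x), \tag{1.2}$$

where $\lambda$ has a continuous positive density $f$. The main theorem of Agarwal and Studden (1980) gives the leading terms of $V$ and $B$ when $\hat g$ is a least squares spline with many knots. Our purpose is to prove it simply and in full.

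The original proof works with Gram matrices of $B$-splines. For the variance it uses the stability inequality of de Boor (1973), five lemmas on matrix norms and two power series expansions. For the bias it also draws on a uniform error expansion for a specially constructed spline, from Barrow and Smith (1979), and on a cancellation estimate from Barrow and Smith (1978).

Later work has gone further with related tools. Zhou, Shen and Wolfe (1998) obtained the pointwise bias and variance. Huang (2003) bounded the bias through the stability of least squares projections in the supremum norm. Cattaneo, Farrell and Feng (2020) expanded the IMSE for a wide class of estimators under random designs. They assume a stable local basis and an expansion of the approximation error, and verify these separately for splines. For spline finite elements on locally uniform meshes, Yang and Zhang (2026) described the leading error by an antiderivative recurrence, using the exponential decay of inverse Gram matrices.

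The proof below needs no stability inequality, no estimate of an inverse matrix and no theorem on spline approximation. For the variance, we show that the total leverage to the left of the $j$th knot lies between $j$ and $j+d-1$ for every nonsingular design. For the bias, we use piecewise Bernoulli polynomials $w_0,w_1,\dots$, each the derivative of the next. Passing from $w_0$ to $w_d$ shows that $g-w_d$ is nearly a spline. Passing from $w_d$ to $w_{2d-1}$ shows that $w_d$ is nearly orthogonal to the splines.

Section 2 contains the preliminaries. The results for the least squares estimator (LSE) and the bias minimizing estimator (BME) are stated in Sections 3 and 4. Section 5 gives an example, and Section 6 the proofs.

Several ideas are borrowed. The Bernoulli form of the error, and the division of the bias problem into approximation and near orthogonality, are due to Barrow and Smith. Comparing the design with its limit by partial integration follows Agarwal and Studden. Integrating a spline and then correcting it locally is the classical way to prove error bounds for splines; see de Boor (1968) and de Boor (1978, Chapter XII). Here we carry the leading term through that induction. The leverage count is a spline analogue of the comparison between the Christoffel–Darboux kernel and the zeros of orthogonal polynomials in Simon (2009), where lower bounds and a known total mass are likewise used to identify a limit.

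## 2. Splines and Bernoulli polynomials

Fix $d\ge1$ and a continuous positive probability density $p$ on $[0,1]$. The knots are given by

$$\int_0^{\xi_i}p(x)\,dx=i/(k+1),\qquad i=0,\dots,k+1. \tag{2.1}$$

The *cells* are the intervals $I_i=[\xi_i,\xi_{i+1})$, $i=0,\dots,k$, with the point $1$ added to the last. Their lengths are denoted by $\delta_i$.

The symbols $O$ and $o$ refer to $k\to\infty$ and are uniform in $i$ and $x$. Constants $C$ do not depend on $k$ or $i$. We write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm, $\|\cdot\|$ for the Lebesgue $L_2$ norm and $\|\cdot\|_\infty$ for the supremum over $[0,1]$. The mean value theorem and the uniform continuity of $p$ give

$$k\delta_i=1/p(\xi_i)+o(1). \tag{2.2}$$

The space $S_k^m$ of splines of order $m$ consists of the functions which are polynomials of degree less than $m$ on each cell and, if $m\ge2$, belong to $C^{m-2}[0,1]$. Its dimension is $k+m$. For $m\ge2$, differentiation on each cell takes $S_k^m$ into $S_k^{m-1}$, and integration takes $S_k^{m-1}$ into $S_k^m$. The only facts we need about the normalized $B$-splines $N_l\in S_k^m$ are the following (de Boor (1978, Chapter IX)):

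$$N_l\ge0,\qquad \sum_l N_l=1,\qquad N_l \text{ vanishes outside a block of at most } m \text{ consecutive cells}. \tag{2.3}$$

All norms on the polynomials of degree at most $2d$ are equivalent. Rescaling $I_i$ to unit length and using (2.2), we find for every such polynomial $q$ that

$$\sup_{I_i}\big(|q|+k^{-1}|q'|\big)\le Ck\int_{I_i}|q|\,dx\le C'k^{1/2}\Big(\int_{I_i}q^2\,dx\Big)^{1/2}. \tag{2.4}$$

Define polynomials $b_m$ by

$$b_0=1,\qquad b_m'=b_{m-1},\qquad \int_0^1b_m(t)\,dt=0\qquad(m\ge1).$$

Thus $m!\,b_m$ is the $m$th Bernoulli polynomial and $B_m=m!\,b_m(0)$ is the $m$th Bernoulli number. For $m\ge2$ the definition gives $b_m(1)=b_m(0)$. Repeated integration by parts, with $b_1(t)=t-\frac12$ at the last step, therefore yields

$$\int_0^1b_d^2\,dt=(-1)^{d-1}\int_0^1b_1b_{2d-1}\,dt=(-1)^{d-1}b_{2d}(0)=\frac{|B_{2d}|}{(2d)!}. \tag{2.5}$$

For a continuous function $\phi$ on $[0,1]$ and $m\ge0$, put

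$$w_m(x)=w_m^\phi(x)=\phi(\xi_i)\,\delta_i^m\,b_m\big((x-\xi_i)/\delta_i\big),\qquad x\in I_i. \tag{2.6}$$

For fixed $\phi$ and $m$ these functions have three properties.

(i) $\|w_m\|_\infty=O(k^{-m})$.

(ii) If $m\ge1$, then $w_m'=w_{m-1}$ inside each cell, and $w_m$ has integral zero over each cell.

(iii) If $m\ge2$, the jumps of $w_m$ at $\xi_1,\dots,\xi_k$ are $o(k^{-m})$.

The first two are immediate. For the third, the jump at $\xi_i$ is $b_m(0)\{\phi(\xi_i)\delta_i^m-\phi(\xi_{i-1})\delta_{i-1}^m\}$. This is $o(k^{-m})$ by (2.2) and the uniform continuity of $\phi/p^m$.

## 3. The IMSE of the LSE

Let $n=n_k$ and write $\nu=\mu^{(n_k)}$. We assume that, for some continuous positive density $h$ on $[0,1]$,

$$\sup_x\Big|\nu([0,x])-\int_0^xh(y)\,dy\Big|=o(k^{-1}). \tag{3.1}$$

Call $\nu$ *nonsingular* if $\|\cdot\|_\nu$ is a norm on $S_k^d$. In that case let $\psi_1,\dots,\psi_{k+d}$ be a basis of $S_k^d$ which is orthonormal in $L_2(\nu)$, and set

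$$Pg=\sum_a\psi_a\int\psi_ag\,d\nu,\qquad K=\sum_a\psi_a^2. \tag{3.2}$$

The operator $P$ is the orthogonal projection onto $S_k^d$. The function $K$ does not depend on the basis, since two such bases differ by an orthogonal matrix.

The LSE is $\hat g=\sum_a\psi_a\sum_j\mu_j\psi_a(x_j)\bar y_j$. By (1.1) its coefficients are uncorrelated with variance $\sigma^2/n$, so that

$$V=(\sigma^2/n)\int_0^1Kf\,dx,\qquad B=\|g-Pg\|_\lambda^2. \tag{3.3}$$

**THEOREM 3.1** (Agarwal and Studden (1980)). *Suppose that $g\in C^d[0,1]$, that $f$, $h$ and $p$ are continuous and positive on $[0,1]$, and that* (2.1) *and* (3.1) *hold. Then the design is nonsingular for large $k$, and*

$$\text{(A)}\qquad \lim_{k\to\infty}\frac{n_kV}{k\sigma^2}=\int_0^1\frac{f(x)}{h(x)}\,p(x)\,dx,$$

$$\text{(B)}\qquad \lim_{k\to\infty}k^{2d}B=\frac{|B_{2d}|}{(2d)!}\int_0^1\frac{(g^{(d)}(x))^2}{(p(x))^{2d}}\,f(x)\,dx.$$

The limit in (B) is zero only when $g$ is a polynomial of degree less than $d$, and then $B=0$. Hence these limits are equivalent to the asymptotic equalities of the original statement.

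Agarwal and Studden (1980, Remark 3.3) suggested that the constant in (B) might change if $g^{(d)}$ is only square integrable. In fact it stays the same.

**COROLLARY 3.2.** *Theorem* 3.1 *remains true if the hypothesis $g\in C^d[0,1]$ is replaced by the hypothesis that $g^{(d-1)}$ is absolutely continuous and $g^{(d)}\in L_2[0,1]$.*

REMARK 3.1. Through (3.3), the theorem is a statement about $K$ and $P$. Its proof applies to any sequence of measures $\nu$ satisfying (3.1), discrete or not, and to any continuous positive weight $f$. In particular one may take $\nu=\lambda$.

## 4. The IMSE of the BME

Let $0=x_1<\dots<x_r=1$, and suppose that $\max_j(x_{j+1}-x_j)\to0$ as $n\to\infty$. Let $L_j$ be the broken line with vertices at these points which equals one at $x_j$ and zero at the others. Take the design weights

$$\mu_j=\int_0^1L_jh\,dx. \tag{4.1}$$

Write $P_\lambda$ and $K_\lambda$ for the quantities (3.2) formed with $\lambda$ in place of $\nu$. The BME is

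$$\hat g=P_\lambda\Big(\sum_j\bar y_jL_j\Big). \tag{4.2}$$

**THEOREM 4.1** (Agarwal and Studden (1980)). *Let $g$, $f$, $h$, $p$ and the knots be as in Theorem* 3.1*, and let the designs be as just described. For the estimator* (4.2)*, the iterated limits*

$$\lim_{k\to\infty}\lim_{n\to\infty}\frac{nV}{k\sigma^2}\qquad\text{and}\qquad\lim_{k\to\infty}\lim_{n\to\infty}k^{2d}B$$

*equal the right sides of* (A) *and* (B) *respectively.*

## 5. An example

Take $d=2$, $f=h=p=1$ and $g(x)=x^2/2$. Put $\delta=1/(k+1)$, and on $I_i$ put $t=(x-\xi_i)/\delta$. With $\phi=g''=1$ we have $w_2=\delta^2(t^2-t+\frac16)/2$.

Here $g-w_2$ is exactly a linear spline, and $w_2$ is exactly orthogonal to $S_k^2$ under Lebesgue measure. Lemmas 6.3 and 6.4 below are the approximate forms of these two facts. For designs satisfying (3.1), the theorem gives $V\sim k\sigma^2/n$ and $B\sim\delta^4/720$.

Now let $\nu$ give equal mass to $\xi_0,\dots,\xi_{k+1}$, so that the left side of (3.1) equals $1/(k+2)$. Then $Pg$ interpolates $g$ at these points, and

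$$g-Pg=\delta^2(t^2-t)/2,\qquad K=(k+2)\big(t^2+(1-t)^2\big).$$

It follows that $V=\frac23(k+2)\sigma^2/n$ and $B=\delta^4/120$. Both parts of the theorem therefore fail if $o(k^{-1})$ is relaxed to $O(k^{-1})$ in (3.1).

## 6. Proofs of the theorems

Condition (3.1) enters only through the following lemma.

**LEMMA 6.1.** *Under* (3.1) *there are numbers $\epsilon_k\to0$ such that, for every cell and every polynomial $q$ of degree at most $2d$,*

$$\Big|\int_{I_i}q\,d\nu-h(\xi_i)\int_{I_i}q\,dx\Big|\le\epsilon_k\int_{I_i}|q|\,dx.$$

PROOF. The bound (3.1) passes to left limits. Together with the uniform continuity of $h$, it shows that the signed measure $d\rho=d\nu-h(\xi_i)\,dx$ gives mass $o(k^{-1})$, uniformly, to all subintervals of $I_i$. Writing $q(x)=q(\xi_i)+\int_{\xi_i}^xq'(y)\,dy$, we get

$$\int_{I_i}q\,d\rho=q(\xi_i)\rho(I_i)+\int_{I_i}q'(y)\,\rho\big(I_i\cap(y,1]\big)\,dy.$$

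By (2.4), the right side is $o(1)\int_{I_i}|q|\,dx$. □

Taking $q=s^2$ on each cell and summing, we obtain for large $k$

$$\|s\|\le C\|s\|_\nu\qquad\text{for all } s\in S_k^d. \tag{6.1}$$

In particular $\nu$ is nonsingular.

**PROOF OF THEOREM 3.1A.** Let $\ell_i=\int_{I_i}K\,d\nu$. This is the total leverage of the observations in $I_i$. By orthonormality, $\sum_i\ell_i=k+d$.

**LEMMA 6.2.** *For any distinct knots and any nonsingular $\nu$,*

$$j\le\ell_0+\dots+\ell_{j-1}\le j+d-1,\qquad j=1,\dots,k+1.$$

PROOF OF LEMMA. Suppose that $m$ linearly independent elements of $S_k^d$ vanish outside an interval $E$. Choose the orthonormal basis so that $\psi_1,\dots,\psi_m$ have the same span as these elements. Then

$$\int_EK\,d\nu\ge\sum_{a=1}^m\int_E\psi_a^2\,d\nu=m.$$

For $j\le k$, apply this to the two families

$$(\xi_i-x)^{d-1}1_{[0,\xi_i)}(x),\quad 1\le i\le j,\qquad\text{and}\qquad(x-\xi_i)^{d-1}1_{[\xi_i,1]}(x),\quad j\le i\le k.$$

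Each family is independent, because the $(d-1)$th derivative of the member with index $i$ jumps at $\xi_i$ and nowhere else. Hence $K\,d\nu$ gives mass at least $j$ to $[0,\xi_j)$ and at least $k-j+1$ to $[\xi_j,1]$. Since its total mass is $k+d$, both bounds follow. For $j=k+1$ the sum is $k+d$ itself. □

We return to the theorem. On each cell $K$ is a nonnegative polynomial of degree at most $2d-2$. Lemma 6.1 and the continuity and positivity of $f$ and $h$ therefore give

$$\int_0^1Kf\,dx=(1+o(1))\sum_{i=0}^k\frac{f(\xi_i)}{h(\xi_i)}\,\ell_i. \tag{6.2}$$

By Lemma 6.2 and (2.1), the probability measure with mass $\ell_i/(k+d)$ at $\xi_i$ has distribution function $\int_0^xp(y)\,dy+O(k^{-1})$. It thus converges weakly to $p(x)\,dx$. Dividing (6.2) by $k+d$ and using (3.3), we obtain (A). □

**PROOF OF THEOREM 3.1B.** We need two facts about the functions (2.6).

**LEMMA 6.3.** *Let $g\in C^d[0,1]$ and $\phi=g^{(d)}$. For $m=1,\dots,d$ there are splines $s_m\in S_k^m$ with*

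$$\|g^{(d-m)}-w_m-s_m\|_\infty=o(k^{-m}).$$

**LEMMA 6.4.** *Let $\phi$ be continuous, $m\ge1$ and $1\le j\le d$. Then, uniformly in $s\in S_k^j$,*

$$\Big|\int_0^1w_ms\,dx\Big|\le o(k^{-m})\,\|s\|.$$

PROOF OF LEMMA 6.3. With $s_0=0$ the estimate holds for $m=0$, by the uniform continuity of $g^{(d)}$. Suppose that it holds for $m-1$, and put

$$\tilde s(x)=\int_0^xs_{m-1}(y)\,dy,\qquad u=g^{(d-m)}-w_m-\tilde s.$$

Then $\tilde s\in S_k^m$. By (ii) and the induction hypothesis, $u'=o(k^{1-m})$ inside the cells. If $m\ge2$, the jumps of $u$ are $o(k^{-m})$ by (iii). Hence $u$ varies by $o(k^{-m})$ over any block of at most $m$ consecutive cells. This is also true for $m=1$, since no jump is then crossed.

Take the $B$-splines $N_l$ of order $m$, choose points $\tau_l$ with $N_l(\tau_l)>0$, and let $s_m=\tilde s+\sum_lu(\tau_l)N_l$. By (2.3),

$$(g^{(d-m)}-w_m-s_m)(x)=\sum_l\big(u(x)-u(\tau_l)\big)N_l(x)=o(k^{-m}).\qquad\square$$

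PROOF OF LEMMA 6.4. We use induction on $j$, proving the assertion for every fixed $m$ at each step. For $j=1$ the integral is zero by (ii).

Let $j\ge2$, so that $s$ is continuous and $s'\in S_k^{j-1}$. Extend $w_{m+1}$ by zero outside $[0,1]$, and let $J_i$ be its jump at $\xi_i$. Integration by parts on each cell gives

$$\int_0^1w_ms\,dx=-\int_0^1w_{m+1}s'\,dx-\sum_{i=0}^{k+1}J_i\,s(\xi_i). \tag{6.3}$$

From (2.4),

$$\|s'\|\le Ck\|s\|,\qquad\sum_{i=0}^{k+1}s(\xi_i)^2\le Ck\|s\|^2.$$

By the induction hypothesis, the first term on the right of (6.3) is $o(k^{-m-1})\|s'\|=o(k^{-m})\|s\|$. For the second term, use (iii) at the $k$ interior knots and (i) at the two end points:

$$\sum_iJ_i^2=k\cdot o(k^{-2m-2})+O(k^{-2m-2})=o(k^{-2m-1}).$$

By the Cauchy–Schwarz inequality, the second term is also $o(k^{-m})\|s\|$. □

We now complete the proof of the theorem. Let $w$ be the function $w_d^\phi$ with $\phi=g^{(d)}$. By Lemma 6.3,

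$$g=s+w+e,\qquad s\in S_k^d,\qquad\|e\|_\infty=o(k^{-d}).$$

Put $v=P(w+e)$. Then

$$g-Pg=w+e-v,\qquad\|v\|_\nu^2=\int wv\,d\nu+\int ev\,d\nu. \tag{6.4}$$

On $I_i$ the product $wv$ is a polynomial of degree less than $2d$, and $h(\xi_i)w=w_d^{h\phi}$. We apply Lemma 6.1, and then (i) and Lemma 6.4 with $m=j=d$ and the continuous function $h\phi$. This gives

$$\Big|\int wv\,d\nu\Big|\le\Big|\int_0^1w_d^{h\phi}\,v\,dx\Big|+\epsilon_k\|w\|_\infty\|v\|\le o(k^{-d})\|v\|.$$

Also $|\int ev\,d\nu|\le o(k^{-d})\|v\|_\nu$. From (6.4) and (6.1) we conclude that $\|v\|_\nu=o(k^{-d})$, and then that $\|v\|=o(k^{-d})$. Since $f$ is bounded,

$$\|g-Pg-w\|_\lambda=o(k^{-d}). \tag{6.5}$$

Finally,

$$k^{2d}\|w\|_\lambda^2=\sum_{i=0}^k\delta_i\,(k\delta_i)^{2d}\,\big(g^{(d)}(\xi_i)\big)^2\int_0^1b_d(t)^2f(\xi_i+t\delta_i)\,dt.$$

By (2.2), (2.5) and the continuity of $f$, this differs by $o(1)$ from a Riemann sum for the right side of (B). Together with (6.5), this proves (B) and completes the proof of Theorem 3.1. □

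**PROOF OF COROLLARY 3.2.** Part (A) does not involve $g$. For part (B), all constants below are independent of $g$.

Let $u$ be absolutely continuous with $u'\in L_2$. Put $Qu=\sum_lu(\tau_l)N_l\in S_k^m$, where $m\le d$ and the $\tau_l$ are as in Lemma 6.3. If $D_i$ is the union of the cells $I_j$ with $|j-i|<d$, then (2.3) gives

$$\sup_{I_i}|u-Qu|^2\le\Big(\int_{D_i}|u'|\,dx\Big)^2\le Ck^{-1}\int_{D_i}(u')^2\,dx.$$

Each cell has mass $O(k^{-1})$ under Lebesgue measure and, by Lemma 6.1, under $\nu$. Summing over the cells, we get

$$\|u-Qu\|+\|u-Qu\|_\nu\le Ck^{-1}\|u'\|.$$

Now repeat the construction of Lemma 6.3 with the functions $w_m$ left out, using this bound at each of the $d$ steps. The result is a spline $s\in S_k^d$ with

$$\|g-s\|+\|g-s\|_\nu\le Ck^{-d}\|g^{(d)}\|.$$

We have $g-Pg=(g-s)-P(g-s)$, and (6.1) gives $\|P(g-s)\|\le C\|g-s\|_\nu$. So for large $k$ the seminorm $A_k(g)=k^d\|g-Pg\|_\lambda$ is at most $C\|g^{(d)}\|$. The square root $A(g)$ of the right side of (B) is a seminorm with a bound of the same form.

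Given $\epsilon>0$, choose $g_1\in C^d[0,1]$ with $\|g^{(d)}-g_1^{(d)}\|<\epsilon$. Theorem 3.1 gives $A_k(g_1)\to A(g_1)$, and hence $\limsup_k|A_k(g)-A(g)|\le2C\epsilon$. Since $\epsilon$ is arbitrary, $A_k(g)\to A(g)$. □

**PROOF OF THEOREM 4.1.** Fix $k$ and let $n\to\infty$. The broken line $\sum_jg(x_j)L_j$ tends uniformly to $g$, so $B\to\|g-P_\lambda g\|_\lambda^2$. The assertion about the bias is now Theorem 3.1B with $\nu=\lambda$; see Remark 3.1.

For the variance, let the $\psi_a$ be orthonormal in $L_2(\lambda)$. Put $u_a=\psi_af/h$ and $\bar u_{aj}=\mu_j^{-1}\int u_aL_jh\,dx$. By (1.1), (4.1) and (4.2),

$$\frac{nV}{\sigma^2}=\sum_a\sum_j\frac1{\mu_j}\Big(\int_0^1\psi_aL_jf\,dx\Big)^2=\sum_a\int_0^1\Big(\sum_j\bar u_{aj}^2L_j\Big)h\,dx.$$

Each $\bar u_{aj}$ is an average of $u_a$ over the support of $L_j$. Hence $\sum_j\bar u_{aj}^2L_j$ is bounded by $\|u_a\|_\infty^2$ and tends to $u_a^2$, except possibly at the knots. By dominated convergence,

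$$\lim_{n\to\infty}\frac{nV}{\sigma^2}=\int_0^1K_\lambda\,\frac{f^2}{h}\,dx.$$

Apply Theorem 3.1A with $\nu=\lambda$, whose density is $f$, and with the weight $f^2/h$. It shows that the last integral, divided by $k$, tends to $\int_0^1(f/h)\,p\,dx$. □
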